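\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsfonts,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Growth Threshold for Closed-Loop Equilibria\\ in Mean Field Games with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Convergence rates for closed-loop $N$-player games are usually proved for one equilibrium, the feedback given by the Nash system. This paper finds the growth of strategies up to which that equilibrium is the only one. The games have a finite horizon, nondegenerate idiosyncratic noise, an observed common noise, a quadratic control cost, and a nonnegative running cost of at most quadratic growth. The Nash system is assumed to have a classical solution with linearly growing gradient. The equilibrium is then unique among path-dependent strategies of size $O(R\ln R)$, where $R$ is the running maximum of the observed path. If a player's running cost tends to infinity, however slowly, as the opponents move away in some direction, then for every $\gamma>1$ strategies of size $O(R\ln^\gamma R)$ support a folk theorem: the law of any profile of linear growth is a total variation limit of laws of exact equilibria.

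For the Linear-Quadratic-Gaussian game of Jian, Song and Ye, a second construction, with no growth bound, gives equilibria whose controls have all moments bounded uniformly in $N$ and which do not converge to the Mean Field Game. It also gives equilibria that are asymptotically socially optimal as $N\to\infty$ and then $T\to\infty$.
\end{abstract}

\section{Introduction}

Mean Field Game (MFG) theory goes back to Lasry and Lions \cite{LL07} and to Huang, Malham\'e and Caines \cite{HMC06}; a standard reference is \cite{CD18}. Its use as a model of large populations rests on the statement that Nash equilibria of the symmetric $N$-player game approach the MFG equilibrium as $N\to\infty$.

For closed-loop strategies, most quantitative versions of this statement concern one equilibrium, the feedback $\hat\alpha$ computed from the Nash system \cite{CDLL19,DLR20,AL26}. Our starting point is the work of Jian, Song and Ye \cite{JSY23}, who give three convergence rates for a Linear-Quadratic-Gaussian (LQG) game with common noise. The distinguishing feature of their setting is the quadratic growth of the cost. Their players may use any control in $L^4$, and the rates are derived for the Riccati equilibrium. To read such rates as statements about the game, one has to know what other equilibria there are. This leads to the first question.
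\begin{itemize}
\item[(Q1)] Up to what growth of the strategies is $\hat\alpha$ the only closed-loop equilibrium?
\end{itemize}
Equilibria solve a system of quadratic backward equations. For bounded data, uniqueness results for such systems can be found in \cite{XZ18}, and examples of nonuniqueness in \cite{Wan26}. Question (Q1) concerns unbounded data, and it resembles the question that Tychonoff \cite{Tyc35} and T\"acklind \cite{Tac36} answered for the heat equation.

Uniqueness is not needed for convergence. Lacker \cite{Lac20} proved that every limit of path-dependent closed-loop equilibria is a weak MFG equilibrium. Lacker and Le Flem \cite{LLF23} extended this to common noise and unbounded costs. Both papers need a compact action space, which \cite{LLF23} singles out as an assumption it could not remove. It excludes every LQG game.
\begin{itemize}
\item[(Q2)] Can compactness of the action space be replaced by moment bounds on the controls?
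\end{itemize}

The last question is about cooperation. On an infinite horizon, threats can sustain it under Brownian monitoring \cite{San07,BF16}, and Cardaliaguet and Rainer \cite{CR20} used threats to obtain several mean field limits in an ergodic game. On a finite horizon, nondegenerate idiosyncratic noise is understood to rule this mechanism out; see the introduction of \cite{LLF23}.
\begin{itemize}
\item[(Q3)] On a finite horizon, can an arbitrarily large population do better in equilibrium than the MFG predicts?
\end{itemize}

Our main contribution is a sharp answer to (Q1) on the scale $R\ln^\gamma R$, where $R$ is the running maximum of the states and the common noise. It holds in any dimension and for nonlinear running costs, under Assumptions \ref{a:nash} and \ref{a:unb} below. For $\gamma\le1$ the equilibrium is unique, so every estimate known for $\hat\alpha$ holds for all equilibria in the class. For $\gamma>1$, any behavior of linear growth is reproduced by an exact equilibrium, up to an arbitrarily small error in total variation.

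We answer the other two questions in the game of \cite{JSY23}. The answer to (Q2) is negative on every horizon, even if all moments of the controls are bounded uniformly in $N$. The answer to (Q3) is positive on long horizons: exact equilibria come arbitrarily close to the socially optimal cost per unit time, with $N\to\infty$ taken first. These equilibria use the states only. Their threats have finite moments of all orders after any unilateral deviation of linear growth.

The constructions rest on one observation: the players can levy fines on themselves during an arbitrarily short final period. A player pays a fine by wasting effort. A player who refuses is harmed by opponents who move far away, and those opponents are held to this task by still larger threats. Infinitely many levels of threat fit before time $T$. Within the growth $R\ln^\gamma R$ there is room for them exactly when the equation $\dot R=R\ln^\gamma R$ explodes.

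Several ingredients are borrowed. Promised continuation costs serve as state variables, as in Abreu, Pearce and Stacchetti \cite{APS90} and Sannikov \cite{San07}. The fines in Lemma \ref{l:fines} are contracts of Holmstr\"om--Milgrom type \cite{HM87}. Large penalties on rare Gaussian events go back to Mirrlees \cite{Mir99}. The uniqueness proof adapts the time slicing used for T\"acklind classes.

Section \ref{s:setup} sets up the game and states the results. Section \ref{s:proof} derives them from three propositions, which are proved in Sections \ref{s:unique}--\ref{s:regular}. Section \ref{s:remark} records what is left open, and the Appendix contains two computations.

\section{Problem setup and main results}\label{s:setup}

\subsection{The formulation of Nash equilibrium in the $N$-player game}

Fix $N\ge2$, $d\ge1$, $T>0$, $\sigma\ge0$, and a law $m_0$ on $\R^d$ with finite moments of all orders. Let $\Omega=C([0,T);(\R^d)^N\times\R^d)$, with coordinate process $(X,\tilde W)$ and canonical filtration $(\F_t)$. Put
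\[
X_t^*=\sup_{s\le t}|X_s|,\qquad R_t=\sup_{s\le t}|(X_s,\tilde W_s)|.
\]
A \emph{strategy} is a progressively measurable map $[0,T)\times\Omega\to\R^d$. A profile $\alpha=(\alpha^1,\dots,\alpha^N)$ is \emph{admissible} if there is a law $\PP^\alpha$ on $\Omega$ under which $X_0\sim m_0^{\otimes N}$, $\int_0^t|\alpha_s|^2ds<\infty$ for $t<T$, and
\[
dX^i_t=\alpha^i_t\,dt+dB^i_t,\qquad B^i=W^i+\sigma\tilde W,
\]
where $(W^1,\dots,W^N,\tilde W)$ is a standard $(\F_t)$-Brownian motion. When $\sigma=0$, the process $\tilde W$ is only a public signal.

By Girsanov's theorem, $\PP^\alpha$ is unique and is absolutely continuous on each $\F_t$ with respect to the driftless law $\PP^0$. Two profiles that agree up to a stopping time give the same law up to that time. Stochastic integrals that enter the definition of a strategy are constructed under $\PP^0$, and are then valid under every $\PP^\alpha$. We identify strategies that agree $dt\otimes\PP^0$-a.e.

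Let $\rho(x)=\frac1N\sum_j\delta_{x_j}$ and $F^i(x)=F(x_i,\rho(x))$ for a given function $F\ge0$. Player $i$ minimizes
\[
J^i(\alpha)=\E^\alpha\int_0^T\Big(\tfrac12|\alpha^i_t|^2+F^i(X_t)\Big)dt .
\]
A strategy or profile has \emph{linear growth} if $|\alpha_t|\le K(1+X_t^*)$ for some constant $K$. For $\gamma\ge0$, let $\A_\gamma$ be the set of profiles such that
\[
|\alpha_t|\le K\,(e+R_t)\ln^\gamma(e+R_t)
\]
for some constant $K$. The constants may depend on $N$.

\begin{defi}\label{d:ne}
An admissible profile $\alpha$ with finite costs is an \emph{equilibrium} if, for every $i$,
\begin{enumerate}
\item $(\beta,\alpha^{-i})$ is admissible for every strategy $\beta$ of linear growth;
\item $J^i(\alpha)\le J^i(\beta,\alpha^{-i})$ for every strategy $\beta$, of any growth, such that $(\beta,\alpha^{-i})$ is admissible.
\end{enumerate}
An equilibrium is \emph{regular} if it depends on the path of $X$ only, and
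\begin{equation}\label{eq:reg}
\E^{\alpha'}\int_0^T|\alpha'_t|^qdt<\infty\quad\text{for all }q\ge1
\end{equation}
whenever $\alpha'$ is $\alpha$ or one of the profiles in item 1.
\end{defi}

Item 1 prevents deterring an ordinary deviation by making the state equation unsolvable. Regularity also prevents deterring it by an infinite expected cost.

\subsection{The feedback equilibrium and the LQG game}

Let $\mathcal G=\frac12\sum_j\Delta_j+\frac{\sigma^2}2\sum_{j,l}\operatorname{tr}\nabla^2_{jl}$. The existence hypothesis below is of the kind made in \cite{DLR20,AL26}.

\begin{assumption}\label{a:nash}
Each $F^i$ is continuous with $0\le F^i\le C(1+|x|^2)$. The Nash system
\begin{equation}\label{eq:nash}
\partial_tv^i+\mathcal Gv^i-\tfrac12|\nabla_iv^i|^2-\sum_{j\ne i}\nabla_jv^j\cdot\nabla_jv^i+F^i=0,\qquad v^i(T,\cdot)=0,
\end{equation}
has a solution $v\in C^{1,2}$ with $|\nabla v|\le C(1+|x|)$.
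\end{assumption}

Set $\hat\alpha^i_t=-\nabla_iv^i(t,X_t)$. By It\^o's formula, $v^i$ is the remaining cost under $\hat\alpha$, so
\begin{equation}\label{eq:vbound}
0\le v^i(t,x)\le C(T-t)(1+|x|^2).
\end{equation}

\begin{assumption}\label{a:unb}
There is a unit vector $\nu\in\R^d$ such that, for each $i$, $F^i(x)\to\infty$ as $\min_{j\ne i}x_j\cdot\nu\to\infty$, uniformly for $x_i$ in bounded sets.
\end{assumption}

By the \emph{LQG game} we mean the case $d=1$ and $F(x,m)=k\int(x-z)^2m(dz)$ with $k>0$. For $\sigma=1$ it is the game of \cite{JSY23}. It satisfies Assumption \ref{a:unb}, and by Lemma \ref{l:lq} it satisfies Assumption \ref{a:nash} with
\begin{equation}\label{eq:lqv}
v^i=a_1(t)y_i^2+\frac{a_2(t)}N\sum_jy_j^2+a_3(t),\qquad\hat\alpha^i=-2a(t)y_i,\qquad y_i=x_i-\frac1N\sum_jx_j .
\end{equation}
Let $a_\infty'=2a_\infty^2-k$ with $a_\infty(T)=0$, and let $\mu_0$ be the mean of $m_0$. As in Proposition 1 of \cite{JSY23}, the MFG equilibrium path is
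\begin{equation}\label{eq:mfg}
\hat X_t=\mu_0+\sigma\tilde W_t+\chi_t,\qquad d\chi_t=-2a_\infty(t)\chi_t\,dt+dW_t,\qquad\mu_0+\chi_0\sim m_0,
\end{equation}
and the equilibrium measure is $\hat m_t=\mathcal L(\hat X_t\,|\,\tilde W)$. With $\mathbb W_p$ the Wasserstein distance, the three errors studied in \cite{JSY23} are
\begin{equation}\label{eq:errors}
\mathbb W_p\big(\mathcal L(X^1_t),\mathcal L(\hat X_t)\big),\qquad
\E\,\mathbb W_p^p\big(\rho(X_t),\hat m_t\big),\qquad
\E\sup_{s<T}\mathbb W_p^p\big(\rho(X_s),\hat m_s\big).
\end{equation}

\subsection{Main results}

\begin{theorem}\label{t:main}
Suppose Assumption \ref{a:nash} holds.
\begin{enumerate}
\item If $0\le\gamma\le1$, then $\hat\alpha$ is the unique equilibrium in $\A_\gamma$.
\item If $\gamma>1$ and Assumption \ref{a:unb} holds, then for every profile $\bar\alpha$ of linear growth and every $\eps>0$ there is an equilibrium $\alpha\in\A_\gamma$ with
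\[
\sup_E\big|\PP^\alpha(E)-\PP^{\bar\alpha}(E)\big|\le\eps .
\]
\end{enumerate}
\end{theorem}

Suppose both assumptions hold for every $N$. Take any Lipschitz drift $b$, and apply part 2 with $\bar\alpha^i_t=b(X^i_t,\rho(X_t))$ and $\eps=1/N$. The empirical measures of the resulting equilibria have the same limit in probability as the particle system with drift $b$. Thus every such McKean--Vlasov flow is a limit of equilibria in $\A_\gamma$, whether or not $b$ has any relation to $F$.

\begin{theorem}\label{t:lq}
In the LQG game the following hold.
\begin{enumerate}
\item Let $0<S<T$ and $\eps>0$, and let $\bar\alpha$ be a profile of linear growth that depends on the path of $X$ only. There is a regular equilibrium $\alpha$ with $\PP^\alpha(\alpha=\bar\alpha\text{ on }[0,S))\ge1-\eps$.
\item Let $0<S<T$. There are regular equilibria $\alpha^{(N)}$, $N\ge2$, such that
\[
\sup_N\max_i\E\int_0^T|\alpha^{(N),i}_t|^qdt<\infty\quad\text{for all }q\ge1,
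\]
and each error in \eqref{eq:errors} has a positive lower limit as $N\to\infty$, for all $t\in(0,S]$ and $p\in[1,2]$.
\item Let $\eps>0$. For every sufficiently large $T$ and all $N\ge N_0(T,\eps)$, there is a regular equilibrium with
\[
\max_iJ^i(\alpha)\le(1+\eps)\sqrt k\,T .
\]
\end{enumerate}
\end{theorem}

For comparison, let $N\to\infty$ and then $T\to\infty$. The cost per unit time of $\hat\alpha$ tends to $\frac3{2\sqrt2}\sqrt k$. The smallest average cost per unit time that a central planner can achieve tends to $\sqrt k$. Both limits are computed in Lemma \ref{l:lq}, so the constant in part 3 is the best possible.

\section{Proof of the main results with three propositions}\label{s:proof}

\begin{prop}\label{p:unique}
Under Assumption \ref{a:nash}, every equilibrium in $\A_1$ equals $\hat\alpha$.
\end{prop}

Fix $S\in(0,T)$. A \emph{fine} is an $\F_S$-measurable vector $\xi\in[1,\infty)^N$, and a \emph{continuation} is a profile on $[S,T)$. A continuation \emph{enforces} $\xi$ if the following holds for each $i$. Under any admissible profile in which all players except possibly $i$ follow it after $S$, and player $i$ uses $\beta$,
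\[
\E\Big[\int_S^T\big(\tfrac12|\beta_t|^2+F^i(X_t)\big)dt\,\Big|\,\F_S\Big]\ge v^i(S,X_S)+\xi^i,
\]
with equality if player $i$ follows it too.

\begin{prop}\label{p:sharp}
Suppose Assumptions \ref{a:nash}--\ref{a:unb} hold, and let $\gamma>1$ and $\eps>0$. Every bounded fine is enforced by a continuation in $\A_\gamma$ that has linear growth on each $[S,t]$, $t<T$. For some $s_1\in(S,T)$, this continuation equals $\hat\alpha$ on $[S,s_1)$. It equals $\hat\alpha$ on all of $[S,T)$ outside an event of probability at most $\eps$ determined by $\tilde W_{s_1}-\tilde W_S$.
\end{prop}

\begin{prop}\label{p:regular}
In the LQG game, let $\xi$ be a fine that depends on $X$ only, with $|\xi|\le C(1+X_S^*)^2$. It is enforced by a continuation $\hat\alpha+u$ that depends on $X$ only, where $u$ is bounded on each $[S,t]$, $t<T$, by a polynomial in $X_S^*$. If $\alpha$ consists of a profile of linear growth followed by this continuation, then \eqref{eq:reg} holds for $\alpha$ and for its unilateral deviations of linear growth. Moreover,
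\begin{equation}\label{eq:unif}
\E^\alpha\int_S^T|u^i_t|^qdt\le C_q\,\E^\alpha(1+\xi^i)^q,\qquad2\le q\le N,
\end{equation}
where $C_q$ depends only on $q$, $\sigma$ and $T-S$.
\end{prop}

The \emph{fined game} is the game on $[0,S]$ with the original running costs and the terminal costs $v^i(S,X_S)+\xi^i$. Take an equilibrium of the fined game that has linear growth, and follow it by a continuation from Proposition \ref{p:sharp} or \ref{p:regular}. The stated bounds exclude explosion before $T$, also after a deviation of linear growth, so these profiles are admissible. By conditioning on $\F_S$, the result is an equilibrium of the original game, with the same costs as in the fined game. It therefore remains to choose the fines.

\subsection{Preliminaries}

For a profile $\alpha=\hat\alpha+u$, define
\[
M^i_t=X^i_t-X^i_0-\int_0^t\alpha^i_s\,ds,\qquad f^i_t=\sum_{j\ne i}u^j_t\cdot\nabla_jv^i(t,X_t).
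\]
The process $M^i$ is observable, and $dM^i=dB^i$ while player $i$ follows $\alpha^i$. The term $f^i$ is the rate at which the extra controls of the others harm player $i$. A \emph{debt process} for $u$ is a continuous adapted process $D$ with
\begin{equation}\label{eq:debt}
dD^i_t=-\big(\tfrac12|u^i_t|^2+f^i_t\big)dt-u^i_t\cdot dM^i_t+d\Theta^i_t,
\end{equation}
where $\Theta^i$ is a sum of stochastic integrals against $\tilde W$ and the $M^j$, $j\ne i$.

Whenever we study a continuation, we fix the history up to $S$ and work under the regular conditional law, without changing the notation.

\begin{lemma}\label{l:id}
Let $(\beta,\alpha^{-i})$ be admissible with law $\Q$, and let $0\le S<t<T$. Suppose that on $[S,t]$ the process $u$ has linear growth and $\Theta^i$ is a $\Q$-martingale, and that $\E^\Q\int_S^t|\beta|^2ds<\infty$. Then
\begin{equation}\label{eq:id}
\begin{aligned}
&\E^\Q\int_S^t\big(\tfrac12|\beta|^2+F^i\big)ds+\E^\Q\big[v^i(t,X_t)+D^i_t\big]\\
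&\qquad=v^i(S,X_S)+D^i_S+\tfrac12\E^\Q\int_S^t|\beta-\alpha^i|^2ds .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula and \eqref{eq:nash} give
\begin{equation}\label{eq:ito}
dv^i+\big(\tfrac12|\beta|^2+F^i\big)dt=\big(\tfrac12|\beta-\hat\alpha^i|^2+f^i\big)dt+\sum_j\nabla_jv^i\cdot dB^j .
\end{equation}
Add \eqref{eq:debt}, using $dM^i=(\beta-\alpha^i)dt+dB^i$ and $\beta-\hat\alpha^i=(\beta-\alpha^i)+u^i$. The drifts on the right sum to $\frac12|\beta-\alpha^i|^2$. Gronwall's inequality gives $\E^\Q(X_t^*)^2<\infty$, so the stochastic integrals are martingales.
\end{proof}

\begin{lemma}\label{l:crit}
Suppose a continuation has a debt process $D\ge0$ with $D_S=\xi$, and that Lemma \ref{l:id} applies whenever $\E^\Q\int_S^t|\beta|^2ds<\infty$. Suppose also that
\begin{equation}\label{eq:trans}
\liminf_{t\uparrow T}\E^\Q\big[v^i(t,X_t)+D^i_t\big]=0
\end{equation}
for every $i$ and every $\beta$ that gives player $i$ a finite cost. Then the continuation enforces $\xi$.
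\end{lemma}

\begin{proof}
The lower bound follows from \eqref{eq:id} and \eqref{eq:trans}. For $\beta=\alpha^i$, the upper bound follows from \eqref{eq:id} and $v^i,D^i\ge0$.
\end{proof}

\begin{lemma}\label{l:fines}
Let $\alpha=\hat\alpha+u$ have linear growth on $[0,S)$, and put
\[
\Psi^i_t=\int_0^t\big(\tfrac12|u^i|^2+f^i\big)ds+\int_0^tu^i\cdot dM^i .
\]
Let $H^i$ be an integrable functional of $X_0$ and the paths $(M^j)_{j\ne i}$ on $[0,S]$, such that $\xi^i:=H^i-\Psi^i_S\ge1$. Then $\alpha$ is an equilibrium of the game with fine $\xi$, and the cost of player $i$ is $\E[v^i(0,X_0)+H^i]$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:id} on $[0,S]$ with $D=-\Psi$. A deviation $\beta$ of finite cost has cost
\[
\E\,v^i(0,X_0)+\E^\Q H^i+\tfrac12\E^\Q\int_0^S|\beta-\alpha^i|^2dt
\]
in the fined game. Since $M^j=B^j$ for $j\ne i$, the law of $H^i$ does not depend on $\beta$.
\end{proof}

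\subsection{Proof of Theorem \ref{t:main}}

Lemma \ref{l:id} with $u=0$ and $D=0$ shows that $\hat\alpha$ is an equilibrium. Indeed, a deviation of finite cost has $\E^\Q\sup_{t<T}|X_t|^2<\infty$, so $\E^\Q v^i(t,X_t)\to0$ by \eqref{eq:vbound}. Part 1 now follows from Proposition \ref{p:unique}.

For part 2, let $\alpha'$ equal $\bar\alpha$ before $S$ and $\hat\alpha$ afterwards. The relative entropy of $\PP^{\bar\alpha}$ with respect to $\PP^{\alpha'}$ is $\frac12\E^{\bar\alpha}\int_S^T|\bar\alpha-\hat\alpha|^2dt$. By Pinsker's inequality we can choose $S$ so that these two laws are within $\eps$ in total variation.

Form $\Psi$ from $\bar\alpha-\hat\alpha$, and let $\tau$ be the first time that $\max_i|\Psi^i|=\Lambda$. For $\Lambda$ large, $\PP^{\bar\alpha}(\tau<S)\le\eps$. Apply Lemma \ref{l:fines} with
\begin{equation}\label{eq:target}
u=(\bar\alpha-\hat\alpha)1_{[0,\tau)},\qquad H^i=\Lambda+1 .
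\end{equation}
The fine lies in $[1,2\Lambda+1]^N$, so Proposition \ref{p:sharp} extends $\hat\alpha+u$ to an equilibrium $\alpha\in\A_\gamma$. It agrees with $\alpha'$ up to a stopping time that is smaller than $T$ with probability at most $2\eps$. Hence $\PP^\alpha$ is within $3\eps$ of $\PP^{\bar\alpha}$. \qed

\subsection{Proof of Theorem \ref{t:lq}}

\emph{Part 1.} Use \eqref{eq:target} and Proposition \ref{p:regular}.

\medskip
\emph{Part 2.} Take $\xi^i=1+y_i(S)^2$. By Lemma \ref{l:lq}, the Nash system of the fined game has a solution of the form \eqref{eq:lqv}, with $a_1(S)$ and $a_3(S)$ raised by $1$. The computation \eqref{eq:ito} shows that the corresponding feedback $-2\tilde a^N(t)y_i$ is an equilibrium of that game. Extend it by Proposition \ref{p:regular}.

The functions $\tilde a^N$ are bounded uniformly in $N$, and hence so are all moments of $y_i$ on $[0,S]$. After $S$,
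\[
dy_i=(-2ay_i+u^i-\bar u)dt+d(W^i-\bar W),
\]
where a bar denotes the average over the players. By \eqref{eq:unif} and Jensen's inequality, the $q$-th moments of the controls are bounded uniformly in $N\ge q$. The finitely many remaining values of $N$ are covered by \eqref{eq:reg}.

As $N\to\infty$, $\tilde a^N$ converges uniformly to the solution of $\tilde a'=2\tilde a^2-k$ with $\tilde a(S)=a_\infty(S)+1$. Thus $\tilde a>a_\infty$ on $[0,S]$. For $t\le S$ we have $\bar X_t=\bar X_0+\bar W_t+\sigma\tilde W_t$ and $dy_i=-2\tilde a^Ny_i\,dt+d(W^i-\bar W)$. Consequently
\[
X^i_t-(\mu_0+\sigma\tilde W_t+\tilde\chi^i_t)\to0\quad\text{in }L^2,\text{ uniformly in }i,
\]
where the $\tilde\chi^i$ are the independent solutions of $d\tilde\chi^i=-2\tilde a\tilde\chi^idt+dW^i$ with $\tilde\chi^i_0=X^i_0-\mu_0$. The variances of $\tilde\chi^i_t$ and of $\chi_t$ in \eqref{eq:mfg} solve $V'=1-4\tilde aV$ and $V'=1-4a_\infty V$, with the same initial value. The first is strictly smaller for $t\in(0,S]$. So the first error in \eqref{eq:errors} tends to a distance between laws with different variances, and the second tends to $\mathbb W_p^p(\mathcal L(\tilde\chi^1_t),\mathcal L(\chi_t))>0$. The third is at least the second.

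This limit is not a weak MFG equilibrium in the sense of \cite{LLF23} either. Against any square integrable random flow independent of $(X_0,W)$, the optimal control is $-2a_\infty X$ plus a process adapted to the flow and $\tilde W$. The conditional variance of the optimal state is therefore always that of $\chi_t$.

\medskip
\emph{Part 3.} Let $S=T-1$ and $\kappa=2\sqrt k-2a$. The function $\kappa$ is positive, monotone and at most $2\sqrt k$. Fix $m\ge2$ and divide the players into groups of size $m$, leaving the remaining players as singletons. For $i$ in a group $G$, put
\[
z_i=x_i-\frac1{|G|}\sum_{j\in G}x_j,\qquad u^i_t=-\kappa(t)z_i(t)1_{\{t<\tau_G\}},
\]
with $\tau_G=0$ for singletons. For a full group, until the time $\tau_G$ defined below,
\begin{equation}\label{eq:z}
dz_i=-2\sqrt k\,z_i\,dt+d\Big(M^i-\frac1m\sum_{j\in G}M^j\Big).
\end{equation}
Let $V_t$ be the second moment of the unstopped solution of \eqref{eq:z} when $M=B$. It tends to $(1-1/m)/(4\sqrt k)$ as $t\to\infty$. Let $\tau_G$ be the first time, capped at $S$, at which some $i\in G$ satisfies
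\[
|X^i_0|+|M^i_t|\ge T\qquad\text{or}\qquad\Big|\int_0^t\tfrac12\kappa^2(z_i^2-V)\,ds-\int_0^t\kappa z_i\,dM^i\Big|\ge T^{2/3}.
\]
Then $\tau_G$ and the controls $u^i$, $i\in G$, are functionals of $(X^j_0,M^j)_{j\in G}$ alone. By Lemma \ref{l:ou} and the inequalities of Doob and Markov, $\PP^\alpha(\tau_G<S)\le C_mT^{-1/6}$ for full groups, uniformly in $N$.

The controls $u^j$ sum to zero in each group. By \eqref{eq:cross},
\begin{equation}\label{eq:fgroup}
f^i=\frac{2a_2}N\sum_ju^jz_j+\frac2N(a_1-a_2)u^iy_i .
\end{equation}
For the same reason, $y_i=z_i+\frac1{|G|}\sum_{j\in G}\chi^j-\frac1N\sum_j\chi^j$, where $d\chi^j=-2a\chi^jdt+dM^j$ and $\chi^j_0=X^j_0$. Put $P_j=|X^j_0|+\sup_{t\le S}|M^j_t|$. By Lemma \ref{l:ou} and the definition of $\tau_G$, the controls $u^i$ are bounded. Moreover, the time integral of the last term in \eqref{eq:fgroup} is at most $\frac{C_T}N(1+\frac1N\sum_{j\notin G}P_j)$ in absolute value, with $C_T$ independent of $N$. Define
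\[
H^i=1+T^{2/3}+\int_0^S\Big(\tfrac12\kappa^2V+\frac{2a_2}N\sum_{j\notin G}u^jz_j\Big)dt+\frac{C_T}N\Big(1+\frac1N\sum_{j\notin G}P_j\Big).
\]
This functional does not involve $M^i$. Since $u^jz_j\le0$ for $j\in G$, we have $1\le H^i-\Psi^i_S\le C(1+X_S^*)$. Lemma \ref{l:fines} and Proposition \ref{p:regular} give a regular equilibrium with $J^i=\E[v^i(0,X_0)+H^i]$.

For $j$ in a full group, the Cauchy--Schwarz inequality gives $\E[u^j_tz_j(t)]=-\kappa(t)V_t+O(T^{-1/12})$, uniformly in $t<S$ and $N$. Let $N\to\infty$ and then $T\to\infty$. By Lemma \ref{l:lq}, far from $T$ we have $\kappa\to(2-\sqrt2)\sqrt k$ and $2a_2\to\sqrt{k/2}$, so that $\frac12\kappa^2-2a_2\kappa\to(4-3\sqrt2)k$. Therefore
\begin{align*}
\limsup_{T\to\infty}\limsup_{N\to\infty}\max_i\frac{J^i}T
&\le\frac{3\sqrt k}{2\sqrt2}+(4-3\sqrt2)k\,\frac{1-1/m}{4\sqrt k}\\
&=\sqrt k\,\Big(1+\frac1m\Big(\frac3{2\sqrt2}-1\Big)\Big).
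\end{align*}
Taking $m$ large finishes the proof. \qed

\section{Proposition \ref{p:unique}: Uniqueness up to growth $R\ln R$}\label{s:unique}

Write $h(r)=(e+r)\ln(e+r)$.

\subsection{The backward equation}

Let $|\alpha_t|\le Kh(R_t)$. Fix $s<T$, and let $\Gamma$ be the supremum of the increments of $(B,\tilde W)$ from time $s$ on. For $t\ge s$ we have $R_t\le R_s+\Gamma+K\int_s^th(R_r)dr$. Comparison with the equation $\dot r=Kh(r)$ gives
\begin{equation}\label{eq:bihari}
e+R_t\le(e+R_s+\Gamma)^{\exp(KT)} .
\end{equation}
There is thus no explosion. Every profile in $\A_1$ is admissible, its law is equivalent to $\PP^0$, its paths extend continuously to $T$, and $R_T$ has all moments.

Now let $\alpha\in\A_1$ be an equilibrium, and work under $\PP^\alpha$. Put
\[
Y^i_t=\E\Big[\int_t^T\big(\tfrac12|\alpha^i|^2+F^i\big)ds\,\Big|\,\F_t\Big],\qquad D^i_t=Y^i_t-v^i(t,X_t).
\]
By \eqref{eq:bihari}, $|D_t|\le C(1+R_t)^C$, and $D_T=0$. Martingale representation is preserved by an equivalent change of measure. Hence the martingale part of $Y^i$ is an integral against $(W,\tilde W)$. Call $Z^i$ its integrand against $W^i$.

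For a bounded strategy $\phi$ and $\lambda\in\R$, the deviation $\alpha^i+\lambda\phi$ stays in $\A_1$. Its law has density $\exp(\lambda\int_0^T\phi\cdot dW^i-\frac{\lambda^2}2\int_0^T|\phi|^2dt)$ with respect to $\PP^\alpha$. Differentiating its cost at $\lambda=0$ gives
\[
\E\int_0^T\phi\cdot(Z^i+\alpha^i)\,dt=0 .
\]
Hence $Z^i=-\alpha^i$. Together with \eqref{eq:ito}, this yields
\[
dD^i=-\big(\tfrac12|u^i|^2+f^i\big)dt+\zeta^i\cdot d(W,\tilde W),\qquad u=\alpha-\hat\alpha,
\]
where the $W^i$-component of $\zeta^i$ is $-u^i$. In particular $|u|\le|\zeta|$, and the drift of $D$ has norm at most $C_0h(R_t)|\zeta_t|$. Since $|\zeta|^2-2C_0h|D||\zeta|\ge-C_0^2h^2|D|^2$, the process
\begin{equation}\label{eq:sub}
|D_t|^2\exp\Big(C_0^2\int_s^th(R_r)^2dr\Big),\qquad t\ge s,
\end{equation}
is a local submartingale.

\subsection{A moving barrier}

The weight in \eqref{eq:sub} is far from integrable, so we stop at a barrier that moves outward quickly. Fix $s<T$, an integer $m\ge1$, and a small $\eps>0$. Set $s_m=s$ and $s_{n+1}=s_n+\eps/n$ for $n\ge m$. Since $\sum1/n=\infty$, finitely many of the intervals $[s_n,s_{n+1})$ cover $[s,T]$. Let the barrier equal $2^{n+1}$ on $[s_n,s_{n+1})$, and let $\tau$ be the first time after $s$, capped at $T$, at which $R$ reaches it.

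Work on the event $\{R_s\le2^m\}$. The constants $c,C$ below do not depend on $\eps$, $m$ or $n$. Suppose that $\tau<T$ and $\tau\in[s_n,s_{n+1})$. Since $h(2^{l+1})\le Cl2^l$,
\[
C_0^2\int_s^\tau h(R_r)^2dr\le C\sum_{l\le n}l^24^l\,\frac\eps l\le C\eps n4^n .
\]
Also $R_{s_n}\le2^n$ and $R_\tau=2^{n+1}$, so the path moves by at least $2^n$ within a time $\eps/n$. The drift accounts for at most $C\eps2^n\le2^{n-1}$ of this. By the Gaussian tail bound, the event has conditional probability at most $C\exp(-cn4^n/\eps)$ given $\F_s$.

The process \eqref{eq:sub} is bounded up to $\tau$, and it vanishes at $\tau$ when $\tau=T$. Optional stopping gives
\[
|D_s|^2\le\sum_{n\ge m}C\,2^{Cn}\exp\big((C\eps-c/\eps)\,n4^n\big)\qquad\text{on }\{R_s\le2^m\}.
\]
Choose $\eps$ so that also $C\eps<c/\eps$, and let $m\to\infty$. We obtain $D_s=0$ for every $s$. Hence $\zeta=0$ and $u=0$. \qed

\section{Proposition \ref{p:sharp}: Enforcing fines with growth $R\ln^\gamma R$}\label{s:sharp}

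All debts will be multiples of one process: $D^i=\xi^iZ$, with $Z_S=1$. While $Z>0$, the players race in the direction $\nu$ at increasing speed. The growth bound allows a high speed only when $R$ is large. When $R$ is too small, the debt is staked on a large increment of $\tilde W$.

\subsection{Construction}

By Assumption \ref{a:unb}, there is a sequence $r_n\to\infty$ that increases so slowly that
\[
\psi_n:=\inf\Big\{F^i(x):1\le i\le N,\ |x_i|\le r_n,\ \min_{j\ne i}x_j\cdot\nu\ge2^n\Big\}\to\infty .
\]
Since $\gamma>1$, there are numbers $\delta_n>0$ with
\begin{equation}\label{eq:delta}
2\sum_{n\ge1}\delta_n=T-S,\qquad n^\gamma\delta_n\to\infty,\qquad\sum_n\psi_n\delta_n=\infty .
\end{equation}
For example, take a multiple of $n^{-(1+\gamma)/2}+\psi_n^{-1}1_{\{n\in I\}}$, where $I$ is an infinite set on which $\psi_n^{-1}$ is summable. Put $t_1=S$, $s_n=t_n+\delta_n$ and $t_{n+1}=s_n+\delta_n$. Once $Z$ reaches $0$, it stays there and $u=0$. Until then, round $n$ has two parts.

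\medskip
\emph{Lottery, on $[t_n,s_n)$.} Here $u=0$. Let $E_n=\{|\tilde W_{s_n}-\tilde W_{t_n}|\ge\lambda_n\}$, where $\lambda_n=2^{n+1}$ for $n\ge2$, and $\lambda_1\ge4$ is so large that $\PP^0(E_1)\le\eps$. If $n=1$ or $R_{t_n}<2^n$, a lottery is held:
\[
Z_t=Z_{t_n}\,\frac{\PP^0(E_n\,|\,\tilde W_r,\ r\le t)}{\PP^0(E_n)},\qquad t_n\le t\le s_n .
\]
Otherwise $Z$ stays constant. In both cases,
\begin{equation}\label{eq:schedule}
Z_{s_n}>0\quad\text{implies}\quad R_{s_n}\ge2^n .
\end{equation}

\emph{Race, on $[s_n,t_{n+1})$.} Put $U_t=n^\gamma2^n+C_0(1+X_t^*)$ and $u^i=c_i\sqrt{\xi^i}\,U\nu$. The vector $c\in[0.9,1.1]^N$ is chosen at each time so that
\begin{equation}\label{eq:equal}
\tfrac12|u^i|^2+f^i=\tfrac12\xi^iU^2\qquad\text{for all }i .
\end{equation}
This system reads $c_i=(1-2f^i/(\xi^iU^2))^{1/2}$, where $f^i/(\xi^iU^2)$ is linear in $c$ with coefficients $O(1/C_0)$. For a large constant $C_0$, the right side is a contraction of the cube, so there is a unique, measurable solution. We also take $C_0$ so large that $|\hat\alpha_t|\le0.1\,C_0(1+X_t^*)$. Then
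\begin{equation}\label{eq:speed}
\alpha^j\cdot\nu\ge0.8\,U\qquad\text{during a race.}
\end{equation}
Finally, let
\[
dZ=-\tfrac12U^2dt-\sum_j(\xi^j)^{-1}u^j\cdot dM^j .
\]

By \eqref{eq:equal}, $D=\xi Z$ is a nonnegative debt process. By \eqref{eq:schedule}, the continuation belongs to $\A_\gamma$. It has linear growth on each $[S,t]$, and $u\equiv0$ outside $E_1$. Lemma \ref{l:id} applies: the race integrals are square integrable, and each lottery multiplies the integrable variable $Z_{t_n}$ by a bounded martingale. It remains to prove \eqref{eq:trans}.

\subsection{Verification}

Let player $i$ use a strategy $\beta$ of finite cost, and let $\Q$ be the resulting law.

\medskip
\emph{Step 1: $Z$ reaches $0$ before $T$, $\Q$-a.s.} Consider a path on which it does not. During the lottery part of round $n$ we have $|\alpha^j|\le0.1\,U_{s_n}$. By \eqref{eq:speed}, for $t$ in the second half of race $n$,
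\[
\int_{t_n}^t\alpha^j\cdot\nu\,ds\ge0.3\,\delta_nU_{s_n}\ge0.3\,n^\gamma\delta_n2^n .
\]
In particular, every earlier round contributes a positive amount. The noise is bounded on $[S,T)$. Hence, for large $n$, all opponents satisfy $X^j_t\cdot\nu\ge2^n$ throughout the second half of race $n$. The path $X^i$ is bounded, because $\int_S^T|\beta|^2dt<\infty$. So $F^i\ge\psi_n$ on these intervals for large $n$, and $\int_S^TF^idt=\infty$ by \eqref{eq:delta}. This has probability zero.

\medskip
\emph{Step 2: $\E^\Q D^i_{s_n}\to0$.} During a race, $u^i\cdot\alpha^i\ge(c_i^2-0.1c_i)\xi^iU^2\ge0.72\,\xi^iU^2$. The $\Q$-drift of $D^i$ is therefore
\begin{equation}\label{eq:drift}
-\tfrac12\xi^iU^2+u^i\cdot(\alpha^i-\beta)\ge0.22\,\xi^iU^2-1.1\sqrt{\xi^i}\,U|\beta|\ge0.1\,U^2-3|\beta|^2 .
\end{equation}
Set $U=0$ when no race is running. Let $\mathcal M$ be the local martingale part that $D^i$ accumulates during races after $s_n$. Then $d\langle\mathcal M\rangle\le CU^2dt$. By the exponential martingale inequality, there is a constant $C_1$, independent of $n$, such that with conditional probability at least $3/4$ given $\F_{s_n}$,
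\begin{equation}\label{eq:good1}
\mathcal M_t\ge-0.1\int_{s_n}^tU^2ds-C_1\qquad\text{for all }t\in[s_n,T).
\end{equation}
Fix $j\ne i$. For large $n$, we also have with conditional probability at least $3/4$ that
\begin{equation}\label{eq:good2}
|B^j_{t_{l+1}}-B^j_{s_l}|\le2^l\qquad\text{for all }l\ge n .
\end{equation}
Take $n$ so large that $0.8\,l^\gamma\delta_l\ge5$ for all $l\ge n$. On the event \eqref{eq:good2}, a completed race $l\ge n$ moves $X^j$ by at least $2^{l+2}$, so that $R_{t_{l+1}}\ge2^{l+1}$. Thus no lottery is held after $s_n$.

On the intersection of \eqref{eq:good1} and \eqref{eq:good2}, integrate \eqref{eq:drift} up to the time at which $Z$ reaches $0$. This gives $D^i_{s_n}\le C_1+3\int_{s_n}^T|\beta|^2dt$. The intersection has conditional probability at least $1/2$, so
\[
\E^\Q D^i_{s_n}\le2C_1\,\Q(Z_{s_n}>0)+6\,\E^\Q\int_{s_n}^T|\beta|^2dt .
\]
The right side tends to $0$ by Step 1 and the finiteness of the cost.

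\medskip
\emph{Step 3: $\E^\Q v^i(s_n,X_{s_n})\to0$.} Put $I_n=\E^\Q\int_S^{s_n}|u|^2dt$, which is finite. By Gronwall's inequality and \eqref{eq:vbound},
\begin{equation}\label{eq:vI}
\E^\Q v^i(s_n,X_{s_n})\le C(T-s_n)(1+I_n).
\end{equation}
By \eqref{eq:speed}, $|u|\le C|\alpha^i|\le C(|\beta|+|\beta-\alpha^i|)$. Hence \eqref{eq:id}, Step 2 and \eqref{eq:vI} give
\[
I_n\le C+C(T-s_n)(1+I_n).
\]
So $I_n$ is bounded, and the right side of \eqref{eq:vI} tends to $0$. This proves \eqref{eq:trans}, and Lemma \ref{l:crit} completes the proof. \qed

\section{Proposition \ref{p:regular}: Enforcing fines with finite moments}\label{s:regular}

In Section \ref{s:sharp}, a player who never complies may have an infinite cost. To avoid this, we now test the players individually. A player who fails a test is punished only until the harm has paid that player's debt.

\subsection{Construction}

Put $\theta=(1+\sigma^2)^{-1}$, $t_n=T-(T-S)2^{1-n}$, $\delta_n=(T-t_n)/6$ and $s_n=t_n+\delta_n$. Round $n$ is the interval $[t_n,t_{n+1})$. It consists of three slots of length $\delta_n$: a test, a punishment and a rest. Define
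\[
L_1=L_0+(X_S^*)^2+\max_i\xi^i,\qquad L_{n+1}=L_n^6,\qquad\eta_n=e^{-\sqrt{L_n}},\qquad\eps_n=L_n^5e^{-\theta L_n}.
\]
The constant $L_0$ is taken so large that, for every $n$ and every history,
\[
3\eta_1<1,\qquad3\eta_{n+1}<\eta_n,\qquad N\eps_n\le\eta_n,\qquad\delta_n\sqrt{L_n}\ge1,\qquad L_n>N+3 .
\]
We start from $D_S=\xi$ and maintain the bounds
\begin{equation}\label{eq:inv}
3\eta_n<D^i_{t_n}\le L_n\qquad\text{for all }i .
\end{equation}

\emph{Test, on $[t_n,s_n)$.} Let $U_1(t)=\min\{(s_1-t)^{-1},L_1^2\}$, and let $U_n=L_n^2$ for $n\ge2$. In both cases $\int_{t_n}^{s_n}U_n^2dt\ge L_n^2$. Let $w_n=\pm U_n$, where the sign is switched whenever $\int_{t_n}^tw_n\,ds$ reaches $\pm\eta_n^2$. Define the score and the effort of player $i$ by
\[
Z^i_t=-\tfrac12A^i_t-\int_{t_n}^tu^i\,dM^i,\qquad A^i_t=\int_{t_n}^t(u^i)^2ds .
\]
Player $i$ is assigned $u^i=w_n$ until the first of the following events, and $u^i=0$ for the remainder of the slot:
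\begin{itemize}
\item player $i$ \emph{passes}, that is, $Z^i=3\eta_n-D^i_{t_n}$;
\item player $i$ \emph{fails}, that is, $Z^i=L_n$;
\item the test is \emph{aborted}, that is, $\max_l|\int_{t_n}^tf^lds|=\eta_n$.
\end{itemize}
During the test, the debts are
\[
D^i_t=D^i_{t_n}+Z^i_t-\int_{t_n}^tf^ids+\eps_n\sum_{j\ne i}\big(e^{\theta Z^j_t}-1\big).
\]
Since $d\langle M^j\rangle=dt/\theta$, we have $de^{\theta Z^j}=-\theta e^{\theta Z^j}u^jdM^j$. So \eqref{eq:debt} holds, with bounded integrands. The last sum is a bet on the failure of the others, which funds the punishment. Directly from the formula:
\begin{enumerate}
\item[(a)] $\eta_n\le D^i_t<L_{n+1}$ throughout the test.
\item[(b)] If all players pass, then $D^i_{s_n}\le4\eta_n$ for all $i$.
\item[(c)] If all players other than $i$ pass, then $D^i_{s_n}\le2L_n+1$. If in addition $i$ fails, then $D^i_{s_n}\ge L_n$ and $L_n^5\le D^l_{s_n}\le L_n^5+1$ for $l\ne i$.
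\end{enumerate}

\emph{Punishment, on $[s_n,s_n+\delta_n)$.} This takes place only if one player $i$ has failed and all others have passed. Player $j=i+1$ (mod $N$) is assigned $u^j=L_n^2$, and $u^l=0$ for $l\ne j$. The debts follow \eqref{eq:debt} with $\Theta=0$. The punishment stops when $D^i$ leaves $(\eta_n,3L_n)$, when another debt leaves $(\eta_n,L_{n+1})$, or when the slot ends.

At all other times, including the rest slot, $u=0$ and $D$ is constant. At the end of the round all debts lie in $[\eta_n,L_{n+1}]$, which gives \eqref{eq:inv} for $n+1$. The construction uses $X$ only, and $|u^i|\le L_n^2$ in round $n$. In particular, Lemma \ref{l:id} applies conditionally on $\F_S$.

\subsection{Estimates for one round}

We consider three kinds of law $\Q$, conditionally on the history up to $S$:
\begin{itemize}
\item[(0)] nobody deviates;
\item[(I)] player $i$ uses a strategy $\beta$ of finite cost;
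\item[(II)] player $i$ uses a strategy $\beta$ of linear growth.
\end{itemize}
In case (0) all players are called \emph{compliant}, and in the other cases all players except $i$. Let $\Gamma=\sup_{S\le t<T}|B_t-B_S|$, and in case (I) add $(\int_S^T\beta^2dt)^{1/2}$ to $\Gamma$. Then $\Gamma\in L^2$, and it has Gaussian tails in cases (0) and (II).

In cases (0) and (II), the constants below depend neither on the history nor on $L_0$. A quantity is \emph{negligible} if it is at most $C_pL_n^{-p}$ for every $p$, and an event is negligible if its probability is. For example, $\eta_n$ and $\eta_{n-1}$ are negligible.

For $t\le s_n$ we have $|\int_S^tu^jds|\le\sum_l\eta_l^2+\sum_{l<n}L_l^2\delta_l\le C\sqrt{L_n}$. Also $X_S^*\le\sqrt{L_1}$. Gronwall's inequality gives
\begin{equation}\label{eq:X}
X^*_{s_n}\le C\big(\sqrt{L_n}+\Gamma\big).
\end{equation}

\begin{lemma}\label{l:comply}
Outside a negligible event, test $n$ is not aborted and every compliant player passes it. Moreover, for compliant $j$,
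\begin{equation}\label{eq:A}
\E^\Q\big[e^{\theta A^j_{s_n}/8}\,\big|\,\F_{t_n}\big]\le e^{\theta D^j_{t_n}/2}.
\end{equation}
\end{lemma}

\begin{proof}
The process $I^j_t=\int_{t_n}^tu^jds$ is bounded by $\eta_n^2$ during the test. The process $g_t=\partial_jv^l(t,X_t)$ is linear in $X_t$, with smooth coefficients. Integrating by parts, $\int_{t_n}^tu^jg\,ds=I^j_tg_t-\int_{t_n}^tI^jdg$. By \eqref{eq:X}, the bound $|u^j|\le L_n^2$ and Doob's inequality,
\[
\E^\Q\sup_{t_n\le t\le s_n}\Big|\int_{t_n}^tf^lds\Big|\le C\eta_n^2L_n^2 .
\]
So the test is aborted with probability at most $C\eta_nL_n^2$.

For compliant $j$, both $e^{\theta Z^j}$ and $e^{\theta Z^j/2+\theta A^j/8}$ are exponential martingales. The first shows that $j$ fails with probability at most $e^{-\theta L_n}$. The second gives \eqref{eq:A}, because $Z^j\ge-D^j_{t_n}$. If $j$ neither passes nor fails and there is no abort, then $A^j_{s_n}\ge L_n^2$. By \eqref{eq:A} and \eqref{eq:inv}, this event is negligible.
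\end{proof}

\begin{lemma}\label{l:deviate}
In cases {\rm(I)} and {\rm(II)} there is $n_0$ such that, for $n\ge n_0$ and outside a negligible event, $D^i_{t_{n+1}}\le3L_n$, and $D^i_{t_{n+1}}\le4\eta_n$ if $\Gamma^2\le L_n$. In the latter case player $i$ either passes or fails test $n$. In case {\rm(II)}, $n_0$ does not depend on the history.
\end{lemma}

\begin{proof}
By Lemma \ref{l:comply}, we may assume that there is no abort and that all other players pass. The bound $3L_n$ follows from (c) and the stopping rule of the punishment. Now suppose that $\Gamma^2\le L_n$.

Under $\Q$,
\begin{equation}\label{eq:score}
dZ^i=\big(\tfrac12(u^i)^2-u^i(\beta-\hat\alpha^i)\big)dt-u^idB^i .
\end{equation}
The drift is at least $\frac14(u^i)^2-(\beta-\hat\alpha^i)^2$, and $\int_{t_n}^{s_n}(\beta-\hat\alpha^i)^2dt\le CL_n$ by \eqref{eq:X}. Outside an event of probability at most $e^{-\theta L_n/4}$, we have $\int_{t_n}^tu^idB^i\le A^i_t/8+L_n$ throughout the test. Then $Z^i\ge A^i/8-CL_n$. A full slot would give $A^i_{s_n}=L_n^4\delta_n\ge L_n^3$, whereas $Z^i\le L_n$. So for large $n$ player $i$ passes or fails. If $i$ passes, we are done by (b).

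Suppose that $i$ fails. After the punishment has lasted a time $r$, put $\ell=L_n^2r$. Gronwall's inequality gives $X^*_{s_n+r}\le C(\sqrt{L_n}+\ell)$. With $e_j$ the $j$-th basis vector, the state equation then gives
\[
|X_{s_n+r}-\ell e_j|\le C\big(\sqrt{L_n}+\delta_n\ell\big).
\]
In this slot $4\delta_n\le T-t\le5\delta_n$. By Lemma \ref{l:lq}, the linear form $\partial_jv^i$ has norm at most $C\delta_n$, and its $j$-th coefficient is at least $c\delta_n$. For large $n$, and a smaller $c>0$, it follows that $\partial_jv^i(s_n+r,X_{s_n+r})\ge\delta_n(2c\ell-C\sqrt{L_n})$. Hence
\[
D^i_{s_n}-D^i_{s_n+r}=\int_{s_n}^{s_n+r}f^idt\ge\delta_n\big(c\ell^2-C\ell\sqrt{L_n}\big).
\]
For large $n$, the right side is always at least $-C\delta_nL_n\ge-L_n/2$, so $D^i$ does not reach $3L_n$. At $r=\delta_n$ we would have $\ell\ge L_n^{3/2}$, and the right side would exceed $3L_n$. Meanwhile the other debts move by at most $CL_n^4$, so by (c) they stay in $(\eta_n,L_{n+1})$. Therefore the punishment stops with $D^i=\eta_n$.
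\end{proof}

\subsection{Verification and moments}

In case (I), Lemma \ref{l:deviate} and $\Gamma\in L^2$ give
\[
\E^\Q D^i_{t_{n+1}}\le4\eta_n+3L_n\,\Q(\Gamma^2>L_n)+CL_{n+1}L_n^{-7}\longrightarrow0 .
\]
The debt is constant on the rest slot $I_n=[t_{n+1}-\delta_n,t_{n+1}]$. Lemma \ref{l:lq} gives $v^i\le C(T-t)(1+F^i)$. Since the cost is finite,
\[
\frac1{\delta_n}\int_{I_n}\E^\Q v^i(t,X_t)\,dt\le C\int_{I_n}\E^\Q\big[1+F^i(X_t)\big]dt\longrightarrow0 .
\]
This proves \eqref{eq:trans}, so the continuation enforces $\xi$.

We turn to the moments. In case (0), all players pass test $n$ outside a negligible event, for every $n\ge1$. We claim that the same holds in case (II) for large $n$. By Lemma \ref{l:deviate} and the Gaussian tails of $\Gamma$, we may assume that $D^i_{t_n}\le4\eta_{n-1}$, and we need only bound the probability that $i$ fails. Stop when $|B-B_S|$ first exceeds $\sqrt{L_n}$, which happens on a negligible event. Until then, during the test, $|\beta-\hat\alpha^i|\le C\sqrt{L_n}\le L_n^2$. So the drift in \eqref{eq:score} is at most $\frac32(u^i)^2$, and
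\[
1-\exp\big(-3\theta(Z^i+D^i_{t_n})\big)
\]
is a nonnegative supermartingale that starts at or below $12\theta\eta_{n-1}$. Failure before the stopping time therefore has probability at most $C\eta_{n-1}$. This proves the claim.

Let $j$ be compliant and $q\ge2$. Take $n\ge2$ in case (0), and $n$ large in case (II). By (b) and \eqref{eq:inv}, $\E^\Q D^j_{t_n}$ is negligible. By \eqref{eq:A} and Jensen's inequality, $\E^\Q A^j_{s_n}\le4\,\E^\Q D^j_{t_n}$. Hence
\begin{equation}\label{eq:round}
\E^\Q\int_{t_n}^{t_{n+1}}|u^j|^qdt\le L_n^{2q}\Big(\E^\Q A^j_{s_n}+\delta_n\,\Q(\text{punishment in round }n)\Big)
\end{equation}
is negligible. The earlier rounds, whose number does not depend on the history, contribute at most a polynomial in $L_1$. The variable $L_1$ has all moments, because all strategies have linear growth before $S$. Thus the compliant $u^j$ have all moments, also unconditionally. By Gronwall's inequality so does $\sup_{t<T}|X_t|$, and \eqref{eq:reg} follows.

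Finally, consider case (0) and $2\le q\le N$. The terms \eqref{eq:round} for $n\ge2$ and the first punishment slot contribute at most $C/L_0$ in total. This is at most $1$ if $L_0$ is large enough, depending on $N$. While player $j$ is active in the first test, $U_1(t)\le\delta_1^{-1}+A^j_t$. Therefore
\[
\int_{t_1}^{s_1}|u^j|^qdt\le\big(\delta_1^{-1}+A^j_{s_1}\big)^{q-1}.
\]
By \eqref{eq:A}, $\Q(A^j_{s_1}>4\xi^j+r)\le e^{-\theta r/8}$ for $r\ge0$. This gives \eqref{eq:unif}. \qed

\section{Further remark}\label{s:remark}

The two constructions have different strengths, and we have not combined them. The equilibria of Theorem \ref{t:main} attain the sharp growth. They use $\tilde W$ as a public lottery, their growth constant depends on $N$ and $\eps$, and a deviation from them may have infinite cost. The equilibria of Theorem \ref{t:lq} use the states only and keep all moments finite after deviations of linear growth, but no bound of type $\A_\gamma$ is claimed for them.

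Both families depend on the past. We do not know whether the LQG game has Markov equilibria other than $\hat\alpha$. By Theorem \ref{t:main}, any such equilibrium must violate every bound of order $|x|\ln|x|$ that is uniform in time. Our results do not affect estimates proved for $\hat\alpha$. They show that the $L^4$ condition on the controls in \cite{JSY23} does not single out this equilibrium among closed-loop ones, whereas membership in $\A_1$ does.

\section{Appendix}

\begin{lemma}\label{l:lq}
In the LQG game, for any nonnegative terminal values at a time $S\le T$, the system
\[
a_1'=4aa_1-2a^2-k,\quad a_2'=4aa_2-k,\quad a_3'=-\big(1-\tfrac1N\big)(a_1+a_2),\quad a=\big(1-\tfrac1N\big)a_1+\tfrac1Na_2,
\]
has a nonnegative solution on $[0,S]$, and \eqref{eq:lqv} solves the differential equation in \eqref{eq:nash}. For $j\ne i$,
\begin{equation}\label{eq:cross}
\partial_jv^i=\tfrac2N(a_2y_j-a_1y_i).
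\end{equation}
For zero terminal values at $T$, the following hold.
\begin{enumerate}
\item The function $a$ is decreasing and $0\le a\le\sqrt{k/2}$. With constants depending on $N,k,T$, we have $|\nabla^2v^i|\le C(T-t)$, $\partial_{jj}v^i\ge c(T-t)$ for $j\ne i$, and $v^i\le C(T-t)(1+F^i)$.
\item As $N\to\infty$ and then $T-t\to\infty$, both $a$ and $a_1$ tend to $\sqrt{k/2}$, and $a_2$ tends to $\frac12\sqrt{k/2}$.
\item As $N\to\infty$ and then $T\to\infty$, we have $J^i(\hat\alpha)/T\to\frac3{2\sqrt2}\sqrt k$ and $\inf_\alpha\frac1{NT}\sum_iJ^i(\alpha)\to\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The system implies $a'=2(1+1/N)a^2-k$. Solved backward, $a$ moves monotonically from its terminal value toward the positive root of the right side. Given this $a$, the equations for $a_1,a_2,a_3$ are linear and have nonnegative solutions. The difference $(1-1/N)a_1+a_2/N-a$ then solves a homogeneous linear equation, and so vanishes.

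Put $\Sigma=\frac1N\sum_jy_j^2$. Direct differentiation gives \eqref{eq:cross} and
\begin{gather*}
F^i=k(y_i^2+\Sigma),\qquad\partial_iv^i=2ay_i,\qquad\mathcal Gv^i=\big(1-\tfrac1N\big)(a_1+a_2),\\
\sum_j\partial_jv^j\,\partial_jv^i=4a(a_1y_i^2+a_2\Sigma).
\end{gather*}
Substitution into \eqref{eq:nash} yields the stated system. For zero terminal values, variation of constants gives $a_1,a_2,a_3\le C(T-t)$ and $a_2\ge c(T-t)$. This proves item 1. The limits in item 2 are the stationary values, attracting backward in time, of the system with $1/N$ replaced by $0$.

The first limit in item 3 follows from item 2 and $J^i(\hat\alpha)=\E\,v^i(0,X_0)$. The planner has running cost $\frac1{2N}|\alpha|^2+2k\Sigma$. This is a standard regulator problem, with value $b(t)\Sigma+(1-1/N)\int_t^Tb\,ds$, where $b(t)=\sqrt k\tanh(2\sqrt k(T-t))$. The second limit follows.
\end{proof}

\begin{lemma}\label{l:ou}
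Let $dz=-\lambda_tz\,dt+d\omega$, where $\lambda\ge0$ is bounded and $\omega$ is continuous with $\omega_0=0$.
\begin{enumerate}
\item We have $|z_t|\le|z_0|+2\sup_{s\le t}|\omega_s|$.
\item Suppose that $\lambda>0$ is constant, that $\omega$ is a Brownian motion with constant variance rate, and that $z_0\in L^4$ is independent of $\omega$. Then $\sup_t\E z_t^4<\infty$. Moreover, for bounded monotone $\phi$ and $T\ge1$,
\[
\E\sup_{t\le T}\Big|\int_0^t\phi(s)\big(z_s^2-\E z_s^2\big)ds\Big|\le C\|\phi\|_\infty\sqrt T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from the formula
\[
z_t=e^{-\int_0^t\lambda}z_0+\omega_t-\int_0^t\lambda_se^{-\int_s^t\lambda}\omega_s\,ds .
\]
In item 2, $z_t$ is the sum of $e^{-\lambda t}z_0$ and a centered Gaussian variable of bounded variance, which gives the moment bound. The process $g=z^2-\E z^2$ solves $dg=-2\lambda g\,dt+d\mathcal M$, where $\mathcal M=2\int z\,d\omega$. Applying item 1 to $g$,
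\[
2\lambda\Big|\int_0^tg\,ds\Big|=|g_0-g_t+\mathcal M_t|\le2|g_0|+3\sup_{s\le t}|\mathcal M_s| .
\]
Doob's inequality gives the claim for $\phi=1$. The general case follows by integration by parts.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APS90} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58, 1990.

\bibitem{AL26} M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.

\bibitem{BF16} B. Bernard and C. Frei. The folk theorem with imperfect public information in continuous time. \emph{Theoretical Economics}, 11:411--453, 2016.

\bibitem{CDLL19} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CR20} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. \emph{NoDEA Nonlinear Differential Equations Appl.}, 27, 2020.

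\bibitem{CD18} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.

\bibitem{DLR20} F. Delarue, D. Lacker and K. Ramanan. From the master equation to mean field game limit theory: large deviations and concentration of measure. \emph{Ann. Probab.}, 48, 2020.

\bibitem{HM87} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55, 1987.

\bibitem{HMC06} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.

\bibitem{JSY23} J. Jian, Q. Song and J. Ye. Convergence rate of LQG mean field games with common noise. arXiv:2307.00695, 2023.

\bibitem{Lac20} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30, 2020. arXiv:1808.02745.

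\bibitem{LLF23} D. Lacker and L. Le Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.}, 33, 2023. arXiv:2107.03273.

\bibitem{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.

\bibitem{Mir99} J. A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. \emph{Rev. Econom. Stud.}, 66, 1999.

\bibitem{San07} Y. Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica}, 75:1285--1329, 2007.

\bibitem{Tac36} S. T\"acklind. Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique. \emph{Nova Acta Soc. Sci. Upsal.}, 10, 1936.

\bibitem{Tyc35} A. Tychonoff. Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur. \emph{Mat. Sb.}, 42, 1935.

\bibitem{Wan26} S. Wang. Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762, 2026.

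\bibitem{XZ18} H. Xing and G. \v Zitkovi\'c. A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Ann. Probab.}, 46, 2018.

\end{thebibliography}

\end{document}
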